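# No Polynomial Iteration Combines the Stability of the Residual Gradient Algorithm with the Speed of TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning (RL), algorithms that remain stable off-policy are often slower than TD(0). We prove that this cannot be avoided by any polynomial iteration, that is, any algorithm whose $n$-th iterate is a polynomial of degree $O(n)$ in the successor features. This class contains the residual gradient and gradient TD algorithms. It allows unlimited memory, momentum and any learning rate schedule fixed in advance, but not adaptive learning rates. Suppose such an algorithm never diverges exponentially on transition sets whose Bellman matrix has norm at most $L$. Then its speed, for generic rewards and on average over a short segment of problems, is $O(\sigma/L)$, where $\sigma$ is the smallest singular value. The residual gradient algorithm with momentum attains this limit. On uniformly sampled tabular problems with $N$ states, a bounded Bellman matrix and a horizon of at least order $\log N$, the best worst-case speed of a stable polynomial iteration is $\Theta((1-\gamma)/\sqrt N)$. The speed of TD(0) on these problems is at least $1-\gamma$.

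## 1. Introduction

A central task in Reinforcement Learning (RL) is policy evaluation, in which the expected discounted reward of a fixed policy is estimated from observed transitions. The standard method is the TD(0) algorithm (Sutton, 1988). It converges quickly if the value function is stored in a table, but it can diverge if linear function approximation is combined with off-policy sampling. The residual gradient (RG) algorithm (Baird, 1995) does not diverge, but it is often slow.

Schoknecht and Merke (2003) explained this slowness for uniformly sampled tabular problems with real eigenvalues. The rate of TD(0) depends on a ratio of eigenvalues, while the rate of RG depends on a squared ratio of singular values. Sharifnassab and Sutton (2023) later showed that the Bellman error is typically ill-conditioned. Many algorithms have been designed to avoid the slowdown while keeping the stability. Among them are GTD2 and TDC (Sutton et al., 2009), their mirror-prox variants (Liu et al., 2015; Chen et al., 2026), and TDRC (Ghiassian et al., 2020). Ghiassian et al. observed that TDC matches TD(0) only with parameters that give up its convergence guarantee. This raises the question whether the slowness is a flaw of particular algorithms or a consequence of stability itself.

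Existing lower bounds do not decide this question. The oracle bounds for policy evaluation of Li et al. (2021) are of order $1/(1-\gamma)$ and apply to TD(0) as well. Dereziński et al. (2026) show that a linear system with condition number $\kappa$ requires $\Omega(\kappa\log(1/\epsilon))$ matrix-vector products in the worst case, even for adaptive algorithms (see also Shamir, 2026). Their hard instances are indefinite matrices. An algorithm could therefore be slow on those instances and still match TD(0) on every tabular problem.

We show that this is impossible for polynomial iterations. This class contains the synchronous, unprojected versions of all the algorithms named above, with learning rates fixed in advance. Our stability requirement is weak: the iterates must not grow exponentially on any transition set whose Bellman matrix obeys a given norm bound. This requirement alone limits the speed on easy problems.

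- Near any given problem, and for generic rewards, the average speed of a stable polynomial iteration is limited by the smallest singular value. The limit is attained up to a constant (Theorem 1).
- On a family of tabular problems with $N$ states and a horizon of at least order $\log N$, every stable polynomial iteration is slower than TD(0) by a factor of order $\sqrt N$ on average. The resulting worst-case speed is optimal (Theorem 2).
- For fixed linear rules with a stable differential equation, a factor of order $\sqrt N/\log N$ remains even if the learning rate is tuned to the problem (Theorem 3).

Two ingredients come from earlier work. The view of iterates as polynomials in a problem parameter is taken from Arjevani and Shamir (2016). The contrast between eigenvalues and singular values, and the use of potential theory, are classical for Krylov methods (Nachtigal et al., 1992; Driscoll et al., 1998). To our knowledge, the limit that stability alone imposes is new.

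## 2. Synchronous Policy Evaluation

### 2.1. Problems

We consider $m$ start states and $F$ features. The rows of $\Phi\in\mathbb R^{m\times F}$ are the feature vectors of the start states. The rows of $\Psi\in\mathbb R^{m\times F}$ are the expected feature vectors of their successors, and $r\in\mathbb R^m$ holds the expected rewards. Sampling weights are absorbed by scaling the rows. For a discount factor $\gamma\in(0,1)$ we call

$$B=\Phi-\gamma\Psi$$

the *Bellman matrix*. The Bellman error is $\frac12\|r-Bw\|^2$, where $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces. If $B$ has full column rank, $w^*$ denotes the minimiser of this error. If $B$ is square and nonsingular, then $w^*=B^{-1}r$ is also a fixed point of TD(0).

In off-policy learning a successor need not occur as a start state. Hence every real matrix $B$ belongs to some problem: let the $i$-th start state lead to a new state whose feature vector is the $i$-th row of $(\Phi-B)/\gamma$.

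A problem is *tabular with discount $\gamma$* if $\Phi=I_N$ and $B=I_N-\gamma P$, where $P$ is nonnegative with row sums at most one. Missing probability means termination. In this paper tabular problems are therefore always sampled uniformly.

### 2.2. The TD(0) and the RG Algorithm

With learning rate $\alpha$, the synchronous updates are

$$\text{TD(0):}\quad w^{n+1}=w^n+\alpha\Phi^\top(r-Bw^n),\qquad\qquad \text{RG:}\quad w^{n+1}=w^n+\alpha B^\top(r-Bw^n).$$

### 2.3. Polynomial Iterations

**Definition 1** *An algorithm is a* polynomial iteration of order $q$ *if, for fixed $\Phi$, $r$, $\gamma$ and fixed initial values, every entry of $w^n$ is a polynomial of degree at most $qn$ in the entries of $B$.*

The main examples are linear recursions

$$x^{n+1}=M_nx^n+c_n, \tag{1}$$

where $w^n$ is a part of $x^n$ and the entries of $M_n$ and $c_n$ have degree at most $q$ in $B$. The dimension of $x^n$ is not restricted. The coefficients may depend in any way on $n$, $\Phi$, $r$ and $\gamma$, and they may be designed with full knowledge of the problem families used below.

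TD(0), GTD2, TDC and TDRC have order 1. The RG algorithm, its fixed mixtures with TD(0), and the mirror-prox variants have order 2. The order does not increase if we add momentum, averaging, target weights, a learning rate schedule or a preconditioner computed from $\Phi$.

## 3. Asymptotic Speed and Stability

### 3.1. Speed and Growth

We write $\ln^+x=\max(0,\ln x)$ and $\ln^-x=\max(0,-\ln x)$.

**Definition 2** *The* speed *and the* growth *of an algorithm on a problem are*

$$s(B)=\liminf_{n\to\infty}\frac1n\ln^-\|w^n-w^*\|,\qquad g(B)=\limsup_{n\to\infty}\frac1n\ln^+\|w^n\|.$$

*The algorithm is* $L$-stable *if $g(B)=0$ whenever $\|B\|\le L$.*

Asymptotically, reducing the error by a factor $e$ takes $1/s$ steps. If an iteration with fixed point $w^*$ has spectral radius $\varrho<1$, then $s\ge\ln(1/\varrho)$ for every initial vector. An upper bound on $s$ is thus a lower bound on the asymptotic convergence rate used by Schoknecht and Merke (2003).

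Stability demands much less than convergence. The RG algorithm is $L$-stable for $\alpha\le2/L^2$. In particular, RG with the optimal learning rate for a problem $B$ is $\|B\|$-stable.

### 3.2. Two Reference Algorithms

The following two facts are standard.

**Lemma 1** *On a tabular problem with discount $\gamma$, TD(0) with $0<\alpha\le1/\max_iB_{ii}$ has speed at least $\alpha(1-\gamma)$. This applies to $\alpha=1$, and to $\alpha=1/L$ if $L\ge\|B\|$.*

Proof: The matrix $I-\alpha B$ is nonnegative, and its row sums are at most $1-\alpha(1-\gamma)$. Each step therefore reduces the maximum norm of the error by at least this factor. □

The second algorithm adds the momentum term of Polyak (1964) to RG. For $0<a<L$ and $w^{-1}=w^0$ let

$$w^{n+1}=w^n+\alpha B^\top(r-Bw^n)+\tau(w^n-w^{n-1}),\qquad \alpha=\frac4{(L+a)^2},\quad\tau=\Big(\frac{L-a}{L+a}\Big)^2. \tag{2}$$

**Lemma 2** *Iteration (2) has order 2 and is $L$-stable. If all singular values of $B$ lie in $[a,L]$, its speed is at least $2a/L$.*

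Proof: Along a right singular vector with singular value $x$, the characteristic polynomial is $z^2-(1+\tau-\alpha x^2)z+\tau$. For $x\in[a,L]$ we have $|1+\tau-\alpha x^2|\le2\sqrt\tau$, so both roots have modulus $\sqrt\tau\le e^{-2a/L}$. For $0<x<a$ both roots lie in $(0,1)$. Components in the kernel of $B$ stay constant. □

### 3.3. The Speed Limit

No speed limit can hold at every single problem, because an algorithm may happen to start at the solution. We therefore average over a segment of problems.

Let $B$ have full column rank and smallest singular value $\sigma$. Choose unit vectors $u,v$ with $Bv=\sigma u$ and $B^\top u=\sigma v$, and put

$$B_t=B+(t-\sigma)uv^\top. \tag{3}$$

Then $B_\sigma=B$. The matrix $B_t$ has the singular values of $B$, except that one copy of $\sigma$ is replaced by $|t|$. We write $|J|$ for the Lebesgue measure of a set $J$. The proofs of all theorems are given in the appendix.

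**Theorem 1** *Let $\|B\|\le L$ and $u^\top r\ne0$. Consider a polynomial iteration of order $q$ with $g(B_t)\le\beta<\infty$ for all $t\in[-L,L]$. Then every measurable $J\subset(0,\sigma]$ with $|J|>0$ satisfies*

$$\frac1{|J|}\int_Js(B_t)\,dt\;\le\;\Big(\beta+\frac{4q\sigma}L\Big)\log_2\frac{28\sigma}{|J|}. \tag{4}$$

*For an $L$-stable iteration this holds with $\beta=0$.*

The theorem allows arbitrary features. For an $L$-stable iteration and $J=[\sigma/2,\sigma]$, it bounds the average speed by $24q\sigma/L$. Iteration (2) with $a=\sigma/2$ has speed at least $\sigma/L$ on the whole segment. Hence RG with momentum is optimal among stable polynomial iterations of bounded order, up to a constant.

Exceptions to the limit are rare. Apply (4) to the set of $t\in(0,\sigma]$ at which a stable iteration has speed at least $4Kq\sigma/L$. It follows that this set has measure at most $28\sigma\,2^{-K}$.

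### 3.4. Comparison with TD(0)

We first show that, near any tabular problem, a stable iteration cannot be much faster than TD(0) on average. No assumption on the eigenvalues is needed.

**Corollary 1** *Let $B=I_N-\gamma P$ with $P$ stochastic, let $L\ge\|B\|$, and let $r$ have positive entries. Put $\ell=(1-\gamma)/(2\sqrt N)$ and $J=[\sigma-\ell,\sigma]$. Then $u$ and $v$ can be chosen so that all $B_t$ with $t\in J$ are tabular with discount $(1+\gamma)/2$. On each of them, TD(0) with $\alpha=1/L$ has speed at least $s_0=(1-\gamma)/(2L)$. Every $L$-stable polynomial iteration of order $q$ has average speed at most $8q\log_2(56\sqrt N)\,s_0$ on $J$.*

Proof: The matrix $B^{-1}=\sum_k\gamma^kP^k$ is nonnegative. By the Perron–Frobenius theorem, applied to $B^{-\top}B^{-1}$, we can take $u\ge0$. Then $v=\sigma B^{-1}u\ge0$ and $u^\top r>0$.

From $B\mathbf 1=(1-\gamma)\mathbf 1$ and $\|B^{-1}\|\le\sqrt N\|B^{-1}\|_\infty$ we obtain $2\ell\le\sigma\le1-\gamma$. For $t\in J$ the matrix $I-B_t=\gamma P+(\sigma-t)uv^\top$ is nonnegative, with row sums at most $\gamma+\ell\sqrt N=(1+\gamma)/2$. The claims now follow from Lemma 1 and Theorem 1. □

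In the other direction the difference can be large. We take as states the $N=2^{d+1}-1$ nodes of a complete binary tree of depth $d$. Every state except the root $o$ moves to its parent. Let $p$ be the uniform distribution on the leaves. The expected successor feature vector of the root is

$$\psi_\theta=\gamma e_o+(1-\gamma)\theta\,p,\qquad\theta\in\mathbb R.$$

We call the resulting matrix $P_\theta$ and set $\Phi=I_N$, $B=I_N-\gamma P_\theta$ and $r=e_o$.

For $\theta\in[0,1]$ this problem is tabular with discount $\gamma$. The root stays where it is, jumps to a random leaf, or terminates. For other values of $\theta$ it is an off-policy problem in which a single feature vector has been moved. The distance moved is $\|\psi_\theta-\psi_0\|=(1-\gamma)|\theta|2^{-d/2}$. It is at most $\varepsilon$ exactly when

$$|\theta|\le\Theta:=\frac{\varepsilon\,2^{d/2}}{1-\gamma}.$$

Whenever $B$ is nonsingular, let $E_n(\theta)=|w_o^n-w_o^*|/|w_o^*|$ be the relative error at the root. Let $K_n$ be the supremum of $E_n(\theta)$ over $|\theta|\le\Theta$.

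**Theorem 2** *Let $d\ge2$ and $\gamma^{d+1}\ge1/2$. Let $\varepsilon>0$ be such that $\Theta\ge8$, which is always true for $\varepsilon=1$. Then every polynomial iteration of order $q$ satisfies the following.*

*(a) If its growth is at most $\beta$ for all $|\theta|\le\Theta$, then its speed $s(\theta)$ on the tabular problems obeys*

$$\int_0^1s(\theta)\,d\theta\le7\beta+\frac{320\,q\,(1-\gamma)}{\varepsilon\sqrt N}.$$

*In particular, a 4-stable iteration has average speed at most $320q(1-\gamma)/\sqrt N$. TD(0) with $\alpha=1$ has speed at least $1-\gamma$ for every $\theta\in[0,1]$.*

*(b) For every $n$, and without any stability assumption,*

$$\int_0^1\ln^-E_n(\theta)\,d\theta\le7\ln K_n+\frac{320\,(qn+1)(1-\gamma)}{\varepsilon\sqrt N}.$$

The order in part (a) is sharp. Every tabular problem has $\sigma\ge(1-\gamma)/\sqrt N$. By Lemma 2, a single 4-stable iteration therefore has speed at least $(1-\gamma)/(2\sqrt N)$ on all tabular problems with $\|B\|\le4$. The best worst-case speed of a stable iteration of bounded order is thus $\Theta((1-\gamma)/\sqrt N)$.

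Other values of $N$ are reached by adding isolated states. The condition on $\gamma$ allows $N$ to be exponential in the horizon $1/(1-\gamma)$. We have not optimised the constants, and the bound separates the algorithms only for large $N$.

Part (a) also shows that a fast iteration must diverge close to the tabular problems. Suppose its speed is at least $(1-\gamma)/2$ for all $\theta\in[0,1]$, and choose $\varepsilon=1280q/\sqrt N$. Then $\beta\ge(1-\gamma)/28$. So the iteration diverges exponentially after one feature vector is moved by $O(q/\sqrt N)$.

Part (b) shows that the effect is not merely asymptotic. Suppose its last term is at most one and the relative error is at most $\xi<1$ on all the tabular problems. Then $K_n\ge(e\xi)^{-1/7}$. This applies, for example, to an algorithm that runs TD(0) for a while and then switches to RG.

## 4. Applications

### 4.1. Symmetric Random Walks

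Lemma 2 might suggest that momentum removes the squared condition number of RG. On symmetric problems, however, momentum also accelerates TD(0). The quadratic gap then returns, and no stable polynomial iteration can close it.

**Corollary 2** *Let $P$ be symmetric and stochastic, $B=I_N-\gamma P$, $u=v=\mathbf 1/\sqrt N$ and $\mathbf 1^\top r\ne0$. For $t\in J=[(1-\gamma)/2,\,1-\gamma]$ the problems $B_t$ are symmetric and tabular with discount $(1+\gamma)/2$. TD(0) with momentum has speed at least $\sqrt{1-\gamma}$ on all of them. Every 2-stable polynomial iteration of order $q$ has average speed at most $12q(1-\gamma)$ on $J$.*

Proof: Here $\sigma=1-\gamma$, and $I-B_t$ is nonnegative with row sums $1-t$. The eigenvalues of $B_t$ lie in $[(1-\gamma)/2,\,2]$. The calculation in Lemma 2, with these eigenvalues in place of $x^2$, gives the speed $2\sqrt{(1-\gamma)/4}$. Theorem 1 gives the bound $2q(1-\gamma)\log_256$. □

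### 4.2. Optimal Learning Rates

Convergence proofs for gradient TD algorithms usually establish that a differential equation is stable, and leave the learning rate to be tuned. A rate tuned to one problem need not give an $L$-stable iteration. We now show that such tuning does not remove the gap.

Let $\Phi=I$. A *linear rule* keeps $k$ vectors and updates them by

$$x^{n+1}=(I+\alpha A(B))x^n+\alpha b.$$

Here $A(B)$ is a $k\times k$ block matrix whose blocks are fixed polynomials in $B$ and $B^\top$. The same polynomials are used for square matrices $B$ of every size. We call the rule *sound* if

1. no eigenvalue of $A(B)$ has positive real part when $\|B\|\le4$, and
2. $A(B)$ is singular whenever $B$ is singular.

The second condition holds if every exact solution of $Bw=r$ is part of a fixed point. The rules RG, GTD2 and TDC, with a fixed ratio $\eta>0$ between the two learning rates, have the matrices

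$$-B^\top B,\qquad\begin{pmatrix}0&B^\top\\-\eta B&-\eta I\end{pmatrix},\qquad\begin{pmatrix}-B&B^\top-I\\-\eta B&-\eta I\end{pmatrix}.$$

RG is clearly sound. Every eigenvalue $\lambda$ of the TDC matrix solves $\lambda^2+(\eta+\bar y^\top By)\lambda+\eta\|By\|^2=0$ for some complex unit vector $y$. For GTD2 the term $\bar y^\top By$ is absent. Dividing by $\lambda$ and taking real parts shows that GTD2 is sound, and that TDC is sound for $\eta\ge4$.

**Theorem 3** *For every sound linear rule there is a constant $C$ with the following property. Let $P$ be the deterministic chain on the binary tree of depth $d\ge1$ in which the root is absorbing and every other state moves to its parent. Let $B=I_N-\gamma P$. Then for all $\gamma\in(0,1)$ and all $\alpha>0$,*

$$\varrho(I+\alpha A(B))\ge1-C\,\frac{d+1}{(\gamma\sqrt2)^{d}}\,(1-\gamma).$$

*For TD(0) with $\alpha=1$ the spectral radius is $\gamma$.*

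This problem is tabular, is sampled uniformly and has real eigenvalues. It therefore lies in the class studied by Schoknecht and Merke (2003), and no averaging is involved. For every fixed $\gamma>1/\sqrt2$, the advantage of TD(0) grows like a power of $N$. For $\gamma^{d+1}\ge1/2$ it is at least of order $\sqrt N/\log N$.

### 4.3. Asynchronous Updates

An asynchronous iteration draws independent, uniformly distributed start states $i_0,i_1,\dots$. It has the form (1), but $M_n$ and $c_n$ depend on $B$ only through row $i_n$, with degree at most $q$. As before, a row contains expected successor features.

**Corollary 3** *In the setting of Theorem 2, suppose that for each $|\theta|\le\Theta$ an asynchronous iteration has growth zero almost surely. Then almost surely*

$$\int_0^1s(\theta)\,d\theta\le\frac{320\,q\,(1-\gamma)}{\varepsilon N^{3/2}}.$$

*For each $\theta\in[0,1]$, asynchronous TD(0) with $\alpha=1$ almost surely has speed at least $(1-\gamma)/N$.*

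The proof is in the appendix. The factor $\sqrt N$ is the same as in the synchronous case.

## 5. Beyond Polynomial Iterations

Some algorithms divide by functions of the data, for example by one plus the squared norm of a row of $B$. Theorem 1 extends to such updates as follows. Let $4\sigma<R\le L$. Suppose $t\mapsto w^n(B_t)$ extends holomorphically to a neighbourhood of the disc $|t|\le R$, with norm at most $Ce^{qn}$ on that disc. Then (4) holds with $R$ in place of $L$. This follows from the remark after Lemma 4.

Some restriction on the algorithm is necessary. One can run TD(0) and RG side by side, and report the TD(0) iterate whenever it has the smaller Bellman error and norm at most $n$. This procedure is stable, and on tabular problems it is at least as fast as TD(0). Its comparison is not a polynomial operation.

For the same reason, our results do not cover line searches, adaptive learning rates or methods that invert a matrix depending on $B$. They also do not contradict guarantees that hold only for data from complete behaviour trajectories, such as those of emphatic TD (Sutton et al., 2016). Our notion of stability concerns arbitrary sets of transitions, as the guarantee of RG does.

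## 6. Conclusions

The RG algorithm was known to be slower than TD(0) on a class of tabular problems because its rate depends on singular values. We have shown that the smallest singular value limits every polynomial iteration that is stable on all transition sets of bounded norm. RG with momentum attains this limit up to a constant.

On tabular problems with a sufficiently long horizon, stability costs a factor of order $\sqrt N$ in the worst case. Additional memory, fixed schedules and asynchronous updates do not remove this cost. Tuning the learning rate of a sound linear rule leaves a factor of order $\sqrt N/\log N$. An algorithm that is to be both stable and as fast as TD(0) must use operations outside this class, for example by monitoring its own progress.

## References

Arjevani, Y., & Shamir, O. (2016). On the iteration complexity of oblivious first-order optimization algorithms. *International Conference on Machine Learning*.

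Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. *International Conference on Machine Learning*.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. Springer.

Chen, X., Shen, Y., Yang, S., Li, C., Yang, G., & Wang, W. (2026). Behavior-induced mirror-prox temporal-difference learning for faster off-policy prediction. arXiv:2605.28849.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Driscoll, T. A., Toh, K.-C., & Trefethen, L. N. (1998). From potential theory to matrix iterations in six steps. *SIAM Review*, *40*, 547–578.

Ghiassian, S., Patterson, A., Garg, S., Gupta, D., White, A., & White, M. (2020). Gradient temporal-difference learning with regularized corrections. *International Conference on Machine Learning*.

Levin, B. Ya. (1996). *Lectures on entire functions*. American Mathematical Society.

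Li, T., Lan, G., & Pananjady, A. (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S., & Petrik, M. (2015). Finite-sample analysis of proximal gradient TD algorithms. *Uncertainty in Artificial Intelligence*.

Nachtigal, N. M., Reddy, S. C., & Trefethen, L. N. (1992). How fast are nonsymmetric matrix iterations? *SIAM Journal on Matrix Analysis and Applications*, *13*, 778–795.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, *4*(5), 1–17.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

Schoknecht, R., & Merke, A. (2003). TD(0) converges provably faster than the residual gradient algorithm. *International Conference on Machine Learning*.

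Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

Sharifnassab, A., & Sutton, R. S. (2023). Toward efficient gradient-based value estimation. *International Conference on Machine Learning*.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, *3*, 9–44.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, Cs., & Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *International Conference on Machine Learning*.

Sutton, R. S., Mahmood, A. R., & White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research*, *17*.

## Appendix

We collect five classical facts and then prove two auxiliary lemmas. For (F1) to (F4) see Ransford (1995), and for (F5) see Borwein and Erdélyi (1995). On the unit disc let

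$$\Pi(x,\zeta)=\frac{1-|x|^2}{|\zeta-x|^2},\qquad G(x,a)=\ln\Big|\frac{1-\bar ax}{x-a}\Big|\ge0.$$

**(F1)** (Poisson–Jensen) If $f\not\equiv0$ is holomorphic near the closed unit disc and has zeros $a_j$ in the open disc, then for $|x|<1$

$$\ln|f(x)|=\frac1{2\pi}\int_0^{2\pi}\Pi(x,e^{i\phi})\ln|f(e^{i\phi})|\,d\phi-\sum_jG(x,a_j).$$

**(F2)** (Harnack) If $h$ is positive and harmonic for $|t|<2c$, then $h(0)/3\le h(t)\le3h(0)$ for $|t|\le c$.

**(F3)** In the upper and the lower half of the disc $|t|<R$, the harmonic measure of the circular arc is $\omega(t)=\frac4\pi|\operatorname{Im}\operatorname{artanh}(t/R)|\le\frac{4|t|}{\pi R}$.

**(F4)** (Vesentini) If the matrix $M(t)$ is holomorphic in $t$, then $\ln\varrho(M(t))$ is subharmonic.

**(F5)** (Remez) If $f$ is a real polynomial and $S\subset[-R,R]$ has positive measure, then $\max_{[-R,R]}|f|\le(8R/|S|)^{\deg f}\sup_S|f|$.

The first lemma says that a polynomial with $f(0)=1$ can be small near the origin only if it has high degree or is large elsewhere on the real line. Its first step is a variant of the classical minimum modulus estimates (Levin, 1996).

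**Lemma 3** *For $R,\delta>0$ there is an absolutely continuous probability measure $\mu$ on $[-R,R]$ with the following property. If $f$ is a polynomial of degree at most $D$ with $f(0)=1$, and $J\subset[-\delta,\delta]$ has positive measure, then*

$$\frac1{|J|}\int_J\ln^-|f(t)|\,dt\le\Big(\int\ln^+|f|\,d\mu+\frac{4\delta D}R\Big)\log_2\frac{28\delta}{|J|}.$$

Proof: By rescaling we may assume $4\delta=1$. Put $c=\log_2(7/|J|)$. Since $|J|\le1/2$, we have $c>3$. Let $T_+$ and $T_-$ be the means of $\ln^+|f|$ and $\ln^-|f|$ over the unit circle.

*Step 1: the left-hand side is at most $cT_+$.* At $x=0$, (F1) gives

$$T_+=T_-+\sum_jG(0,a_j). \tag{5}$$

For $|x|\le1/4$ we have $\Pi(x,\zeta)\le5/3$, so (F1) also gives

$$\ln^-|f(x)|\le\tfrac53T_-+\sum_jG(x,a_j). \tag{6}$$

We claim that the mean of $G(\cdot,a)$ over $J$ is at most $c\,G(0,a)$. If $|a|\ge1/2$, then $G(\cdot,a)$ is positive and harmonic for $|x|<1/2$, and the claim follows from (F2).

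If $|a|<1/2$, then $G(x,a)\le\ln\frac98-\ln|x-\operatorname{Re}a|$ for $x\in J$. Among sets of measure $|J|$, the mean of this bound is largest on the interval centred at $\operatorname{Re}a$. The mean is therefore at most

$$\ln\frac98+1+\ln\frac2{|J|}\le\ln\frac7{|J|}=c\ln2\le c\,G(0,a).$$

This proves the claim. Averaging (6) over $J$ and using (5) completes the step.

*Step 2: a bound on $T_+$.* Write a non-real $t$ as $t=R(z+1/z)/2$ with $0<|z|<1$. Then

$$\frac{|t|}R\ge\frac{1/|z|-|z|}2\ge\ln\frac1{|z|}.$$

The function $z^Df(R(z+1/z)/2)$ is a polynomial in $z$, and its modulus at $e^{i\phi}$ is $|f(R\cos\phi)|$. Applying (F1) to it yields

$$\ln^+|f(t)|\le\frac1{2\pi}\int_0^{2\pi}\Pi(z,e^{i\phi})\ln^+|f(R\cos\phi)|\,d\phi+\frac{D|t|}R.$$

We average this over $|t|=1$. The averaged kernel is a probability density in $\phi$ that does not depend on $f$. Let $\mu$ be its image under $\phi\mapsto R\cos\phi$. Then $\mu$ is absolutely continuous and $T_+\le\int\ln^+|f|\,d\mu+D/R$. □

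**Lemma 4** *Let $f_n$ be real polynomials with $f_n(0)=1$ and $\limsup_n(\deg f_n)/n\le q$. Assume that $\limsup_n\frac1n\ln^+|f_n(t)|\le\beta<\infty$ for almost every $t\in[-R,R]$. Then every $J\subset[-\delta,\delta]$ of positive measure satisfies*

$$\frac1{|J|}\int_J\liminf_{n\to\infty}\frac1n\ln^-|f_n(t)|\,dt\le\Big(\beta+\frac{4\delta q}R\Big)\log_2\frac{28\delta}{|J|}.$$

Proof: The function $\sup_{n\ge1}\frac1n\ln^+|f_n(t)|$ is finite almost everywhere, so it is bounded on some set of positive measure. By (F5), the functions $\frac1n\ln^+|f_n|$ are then uniformly bounded on all of $[-R,R]$. Since $\mu$ is absolutely continuous, the reverse Fatou lemma gives

$$\limsup_{n\to\infty}\frac1n\int\ln^+|f_n|\,d\mu\le\beta.$$

Now apply Lemma 3 to $f_n$, divide by $n$, and use Fatou's lemma on the left-hand side. □

*Remark.* Lemma 4 remains true if $4\delta<R$ and the degree bound is replaced by the assumption that $f_n$ is holomorphic near $|t|\le R$ with $|f_n|\le Ce^{qn}$ there. Step 1 is unchanged. In Step 2 we bound the subharmonic function $\ln^+|f_n|$ in each half disc by the harmonic extension of its boundary values. By (F3) and the power series of artanh, the mean of $\omega$ over $|t|=4\delta$ is

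$$\frac8{\pi^2}\sum_{j\text{ odd}}\frac{(4\delta/R)^j}{j^2}\le\frac{4\delta}R.$$

Hence $T_+\le\int\ln^+|f_n|\,d\mu+4\delta(qn+\ln^+C)/R$, where $\mu$ is now an absolutely continuous measure on $[-R,R]$ of mass at most one. The uniform bound needed for the reverse Fatou lemma holds by assumption.

### Proof of Theorem 1

Define

$$f_n(t)=1-\frac{t\,v^\top w^n(B_t)}{u^\top r}.$$

This is a polynomial of degree at most $qn+1$ with $f_n(0)=1$. For $t\in[-L,L]$ we have $\limsup_n\frac1n\ln^+|f_n(t)|\le g(B_t)\le\beta$.

By (3), $B_tv=tu$ and $B_t^\top u=tv$. For $t\ne0$ the matrix $B_t$ has full column rank, and the normal equations give

$$0=v^\top B_t^\top(r-B_tw^*)=t\,(u^\top r-t\,v^\top w^*).$$

Therefore $f_n(t)=t\,v^\top(w^*-w^n)/(u^\top r)$. It follows that $s(B_t)\le\liminf_n\frac1n\ln^-|f_n(t)|$. Lemma 4 with $\delta=\sigma$ and $R=L$ now gives (4).

Finally, $\|B_t\|\le L$ for $|t|\le L$. So we may take $\beta=0$ for an $L$-stable iteration. □

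### Proof of Theorem 2

The assumption $\gamma^{d+1}\ge1/2$ implies $1-\gamma\le(\ln2)/(d+1)$. For $d\ge2$ and $\varepsilon=1$ this gives $\Theta\ge6/\ln2>8$.

We first solve $Bw=e_o$. The equations of the non-root states say that $w_i=\gamma^jw_o$ for a state $i$ at depth $j$. Thus $p^\top w=\gamma^dw_o$, and the equation of the root becomes

$$(1-\gamma)\gamma^{d+1}(\theta^*-\theta)\,w_o=1,\qquad\theta^*=\frac{1+\gamma}{\gamma^{d+1}}\in(2,4).$$

In particular, $B$ is singular only for $\theta=\theta^*$. Put $t=\theta^*-\theta$ and

$$f_n(t)=1-(1-\gamma)\gamma^{d+1}\,t\,w_o^n.$$

Since $B$ is affine in $\theta$, this is a polynomial in $t$ of degree at most $qn+1$. It satisfies $f_n(0)=1$, and $|f_n(t)|=E_n(\theta)$ for $t\ne0$.

We choose $J=[\theta^*-1,\theta^*]$, $\delta=4$ and $R=\Theta/2$. The set $J$ corresponds to $\theta\in[0,1]$. If $|t|\le R$, then $|\theta|\le4+\Theta/2\le\Theta$. Using $2^d\ge N/2$, we obtain

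$$\log_2\frac{28\delta}{|J|}=\log_2112<7,\qquad 7\cdot\frac{4\delta}R=\frac{224(1-\gamma)}{\varepsilon2^{d/2}}\le\frac{320(1-\gamma)}{\varepsilon\sqrt N}.$$

By continuity, $|f_n|\le K_n$ on $[-R,R]$ and $K_n\ge1$. Part (b) thus follows from Lemma 3.

For $\theta\in[0,1]$ we have $s(\theta)\le\liminf_n\frac1n\ln^-E_n(\theta)$. On $[-R,R]$ the growth of $f_n$ is at most $\beta$. So the inequality in part (a) follows from Lemma 4.

Each row of $P_0$ has a single nonzero entry. Hence $P_0^\top P_0$ is diagonal, and its entries are at most $2+\gamma^2$. For $\varepsilon=1$ and $|\theta|\le\Theta$ we get $\|B\|\le1+\sqrt3+1<4$. A 4-stable iteration therefore has $\beta=0$. The statement about TD(0) is Lemma 1. □

### Proof of Corollary 3

Only the row of the root depends on $\theta$. For a fixed sequence of start states, the degree of $w^n$ in $\theta$ is thus at most $q$ times the number of visits to the root before step $n$. By the law of large numbers, the polynomials $f_n$ of the previous proof almost surely satisfy $\limsup_n(\deg f_n)/n\le q/N$.

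By Fubini's theorem, almost surely the growth is zero for almost every $\theta\in[-\Theta,\Theta]$. Lemma 4 with $q/N$ in place of $q$ gives the first claim.

Asynchronous TD(0) with $\alpha=1$ replaces component $i_n$ of the error $y^n=w^n-w^*$ by the same component of $\gamma P_\theta y^n$. Componentwise, therefore,

$$\mathbb E|y^{n+1}|\le\Big(\big(1-\tfrac1N\big)I+\tfrac\gamma NP_\theta\Big)\mathbb E|y^n|.$$

This gives $\mathbb E\|y^n\|_1\le Ne^{-n(1-\gamma)/N}\|y^0\|_\infty$. The second claim follows from Markov's inequality and the Borel–Cantelli lemma. □

### Proof of Theorem 3

*Reduction to dimension $d+1$.* The vectors that are constant on each level of the tree form a subspace of dimension $d+1$. It is invariant under $P$ and $P^\top$. Let $B'$ be the restriction of $B$ to this subspace, written in an orthonormal basis. Then every eigenvalue of $A(B')$ is an eigenvalue of $A(B)$. Moreover, $\|B'\|\le1+\sqrt3<4$.

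Let $\sigma$ be the smallest singular value of $B'$. The subspace contains $\mathbf 1$, so $\sigma\le1-\gamma<1$. It also contains $e_o$ and $B^{-1}e_o$. The latter vector equals $\gamma^d/(1-\gamma)$ on each of the $2^d$ leaves. Hence

$$\sigma\le\frac1{\|B^{-1}e_o\|}\le\frac{1-\gamma}{(\gamma\sqrt2)^d}. \tag{7}$$

*A small eigenvalue.* Form $B'_t$ as in (3), now for complex $t$, and put $A_t=A(B'_t)$. Transposes are taken without conjugation, so $A_t$ is a polynomial in $t$. For $|t|\le4$, both $B'_t$ and its transpose have norm at most 4. Thus $\|A_t\|\le\Lambda$ for a constant $\Lambda>0$ that depends only on the rule.

The largest real part of an eigenvalue of $A_t$ equals $\ln\varrho(\exp A_t)$. This function is continuous, and it is subharmonic by (F4). It is at most $\Lambda$ for $|t|\le4$, and by soundness it is at most $0$ on $[-4,4]$. By (F3) and the maximum principle, it is at most $\Lambda|t|/\pi$ for $|t|<4$.

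Put $z=\Lambda\sigma$. For $|t|<2\sigma$, all eigenvalues $\lambda_j(t)$ of $A_t$ have real part less than $z$. Therefore

$$h(t)=\operatorname{Re}\operatorname{tr}(zI-A_t)^{-1}=\sum_{j=1}^{k(d+1)}\operatorname{Re}\frac1{z-\lambda_j(t)}$$

is harmonic on this disc, and every term of the sum is positive.

Since $B'_0$ is singular, so is $A_0$. This gives $h(0)\ge1/z$, and then $h(\sigma)\ge1/(3z)$ by (F2). So some eigenvalue $\lambda$ of $A_\sigma=A(B')$ satisfies $|z-\lambda|\le3k(d+1)z$. Because $\operatorname{Re}\lambda\le0$, we have $|\lambda|\le|z-\lambda|$. Consequently

$$\varrho(I+\alpha A(B))\ge1-3\alpha k(d+1)\Lambda\sigma. \tag{8}$$

*A bound on the learning rate.* Let $y$ be the difference of the unit vectors of two sibling leaves. Then $Py=P^\top y=0$, so $By=B^\top y=y$. The spectrum of $A(B)$ therefore contains that of the $k\times k$ matrix $A(1)$. The spectral radius $\varrho_0$ of $A(1)$ depends only on the rule.

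If $\varrho_0=0$ or $\alpha>2/\varrho_0$, then $\varrho(I+\alpha A(B))\ge1$ and the claim holds. Otherwise (7) and (8) give the claim with $C=6k\Lambda/\varrho_0$.

For TD(0) with $\alpha=1$ the iteration matrix is $\gamma P$, whose spectral radius is $\gamma$. □
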